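# Discount Allocation in Rounds for Benefit Maximization in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many online services are promoted with discounts and earn their revenue from interactions between pairs of adopters. Gao, Gu and Wang modeled this by a problem in which all discounts are issued at once. We ask what is gained by issuing them in several rounds and observing who accepts. We assume that the budget covers two discounts of the highest rate and that diffusion follows the last round. With $n$ users, the worst-case loss against a fully adaptive campaign is a factor $\Theta(n)$ for one round. For two rounds it is $O(\log n)$, which is optimal within a factor $O(\log\log n)$ for any fixed number of rounds. Our main result is that a polylogarithmic loss then persists until the number of rounds is almost linear. For every $\epsilon>0$ there are networks with a single discount rate on which every campaign with at most $n^{1-\epsilon}$ rounds loses a factor $(\log n)^{\Omega_\epsilon(1)}$, although $n$ rounds lose nothing. The bounds are unconditional. They concern the value of policies and not the time needed to compute them.

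**Keywords:** Social Networks; Discount; Benefit Maximization; Adaptivity Gap; Rounds of Adaptivity.

## 1 Introduction

In viral marketing, a seller approaches a few users and relies on a cascade to reach the others [1]. Gao, Gu and Wang [2] introduced the discount allocation for benefit maximization problem (DABMP). The selected users receive discounts, which they accept only with some probability. The seller earns a benefit for every pair of activated users, whether or not they are neighbors.

In [2], every discount is fixed before any answer arrives. With pairwise benefits this can be costly, since a discount for one player may be worthless unless another player has joined. A seller who waits for every answer avoids this waste, but the campaign becomes very slow. It is therefore natural to ask how many rounds of offers are needed.

For the number of active users, one round is within a constant factor of full adaptivity [6, 7]. One might expect two rounds, or perhaps logarithmically many, to do the same for pairs. We show that this is false.

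Let $\Gamma_r(n)$ be the worst ratio between the best fully adaptive campaign and the best $r$-round campaign. It is taken over instances with at most $n$ users whose budget covers two discounts of the highest rate. Our results are the following.

- One round can lose a linear factor, and no more: $\Gamma_1(n)=\Theta(n)$.
- A second round reduces the loss exponentially: $\Gamma_2(n)=O(\log n)$. In the other direction, $\Gamma_r(n)=\Omega(\log n/(r\log\log n))$.
- For every $\epsilon>0$ there is $\eta>0$ such that, for large $n$,
$$(\log n)^{\eta}\le\Gamma_r(n)\le O(\log n)\qquad\text{for all }2\le r\le n^{1-\epsilon}.$$
The lower bound uses a single discount rate, for which $n$ rounds are fully adaptive. So a constant-factor guarantee requires $n^{1-o(1)}$ rounds.

## 2 Related Work

Kempe et al. [1] introduced influence maximization under the independent cascade (IC) model. Wang et al. [3] study benefits on the edges between active users, and [2] allows benefits between all pairs. Both works are non-adaptive. Discounts were studied by Yang et al. [4] and, adaptively, by Yuan and Tang [5], whose objective is the number of active users.

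Making an offer and observing the answer is a form of stochastic probing. For monotone submodular objectives, Gupta et al. [6] bound the adaptivity gap by a constant, and Bradac et al. [7] obtain the tight value 2. For a maximum of linear functions, [6] gives a bound logarithmic in the number of functions, and Li et al. [8] give $O(\log^2 n)$. Rubinstein and Singla [9] give a nearly matching lower bound under general constraints. These objectives are subadditive, while a pairwise benefit is not. We borrow from [6] the random path through a decision tree and the tree example behind Theorem 1.

Limited adaptivity has been studied for submodular cover [10], where the polynomial loss disappears after logarithmically many rounds, and for stochastic knapsack [11]. Our main construction is inspired by depth-robust graphs [12, 13, 14], which have edges at all length scales. Those results give long paths. We need a sparse family of short ordered tuples such that every schedule with few rounds respects only a small part of a typical tuple, and we construct one directly.

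## 3 Problem Formulation

This section defines campaigns in rounds, gives simple counter examples, and states the main lower bound.

### 3.1 Discount Allocation in Rounds

We keep the model of [2]. The network $G=(V,E)$ has $n$ users and spreads influence by the IC model. The discount rates are $0<d_1<\dots<d_m$, and each user $v$ has a nondecreasing adoption function $p_v$. User $v$ draws an independent uniform threshold from $(0,1]$ and accepts $d$ if the threshold is at most $p_v(d)$.

For a set $C$ of offers, $d_v(C)$ is the highest discount offered to $v$, or zero if there is none. If the seeds $S$ activate the set $I(S)$, the benefit is
$$B(S)=\mathbb E\Big[\sum_{\{u,v\}\subseteq I(S)}b(u,v)\Big],\qquad b\ge0 .$$

**Definition 1** ($r$-round policy)**.** *In each round $j=1,\dots,r$, the seller issues a set $C_j$ of offers and observes the answers. The set $C_j$ may depend on earlier answers and on private coins. Every outcome must satisfy $\sum_v d_v(C_1\cup\dots\cup C_r)\le H$. The users who accepted an offer form the seed set $S$, and the value of the policy is $\mathbb E[B(S)]$.*

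Let $\mathrm{OPT}_r$ be the largest value and let $\mathrm{OPT}_\infty=\max_r\mathrm{OPT}_r$. Then $\mathrm{OPT}_1$ is the optimum of DABMP. Since there are only $nm$ offers, $\mathrm{OPT}_{nm}=\mathrm{OPT}_\infty$. We assume $H\ge2d_m$ throughout. Thus $\Gamma_r(n)$ is the supremum of $\mathrm{OPT}_\infty/\mathrm{OPT}_r$ over such instances with at most $n$ users and positive optimum.

### 3.2 Counter Examples for Few Rounds

**Theorem 1.** *$\Gamma_1(n)=\Omega(n)$, and $\Gamma_r(n)=\Omega(\log n/(r\log\log n))$ for every $r$.*

*Proof.* Take a network without edges and arrange some of its users in a forest with $T$ levels. There are $\Delta$ roots, and every inner node has $\Delta$ children. Each leaf has its own additional user, called its partner, who has benefit 1 with each of the $T$ nodes on the path to that leaf.

The rates are $1/(T\Delta)$ and $1$, and $H=2$. Forest users accept each rate with probability $1/\Delta$. Partners accept only the rate 1, and do so surely. Any policy thus approaches at most $2T\Delta$ forest users and seeds at most two partners.

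An adaptive policy offers the low rate to all roots and moves to one that accepts, or to any root if none does. It repeats this with the children and finally seeds the partner of the leaf it reaches. Its value is at least $(1-1/e)T$.

For $T=1$ we have $n=2\Delta$ and $\mathrm{OPT}_1\le2/\Delta$, which gives the first claim.

Now let $\Delta=T^2$, so that $n\le3T^{2T}$. In one round, let $Y$ count the ancestor–descendant pairs whose members are both newly approached and both accept. Then $\mathbb EY\le2T\Delta\cdot T/\Delta^2=2$. A path with $z$ new acceptances has $z\le1+\binom z2\le1+Y$. Hence $\mathrm{OPT}_r\le6r$. □

### 3.3 Hardness Result

The second example is solved in $T+1=O(\log n)$ rounds. The next theorem gives instances that resist almost linearly many.

**Theorem 2.** *For every $\epsilon>0$ there is $\eta>0$ with the following property. For all large $n$, some instance with at most $n$ users satisfies*
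$$\mathrm{OPT}_\infty\ge(\log n)^\eta\,\mathrm{OPT}_r>0\qquad\text{for every }r\le n^{1-\epsilon}.$$
*The instance has one discount rate, benefits in $\{0,1\}$, and deterministic diffusion of one step.*

## 4 Construction

The network is built on an ordered set of sites. Benefit is earned along increasing tuples of sites, called chains, essentially only where a chain is resolved in order. Lemma 1 shows that few rounds cannot respect much of a random chain. Lemma 2 selects a sparse family of chains and groups them so that the budget cannot be concentrated on a small part of the network.

We use two Chernoff bounds. A sum of independent $[0,1]$-valued variables with mean at most $\mu$ reaches $2\mu$ with probability at most $e^{-\mu/3}$. It reaches $s\ge\mu$ with probability at most $(e\mu/s)^s$.

### 4.1 Random Chains

Fix $\epsilon\in(0,1/2)$ and define the constants
$$g=\lceil16/\epsilon\rceil,\quad h=\lceil(4g+12)/\epsilon\rceil,\quad\kappa=8^{g+h+1},\quad K=\kappa^h,\quad\zeta=\frac{\epsilon}{32\ln K}.$$

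Let $J\ge t\ge1$ and $L=K^t$. View $[K]^J$, ordered lexicographically, as the leaves of a $K$-ary tree. Level $j$ consists of the edges from depth $j-1$ to depth $j$.

Choose a uniform $t$-subset $T\subseteq[J]$. Each node of depth $j-1$ keeps all its children if $j\in T$, and otherwise keeps one uniformly random child, independently of other nodes. The $L$ leaves reached from the root, in order, form the *random chain* $Q$. For every $T$, each leaf lies in $Q$ with probability $L/K^J$.

For a coloring $\rho$ with colors in $[r]$, let $\mathrm{lis}_\rho(Q)$ be the length of the longest subsequence of $Q$ on which $\rho$ strictly increases.

**Lemma 1.** *If $r\le K^{(1-\epsilon)J}$, then every $\rho:[K]^J\to[r]$ satisfies $\mathbb E[\mathrm{lis}_\rho(Q)]\le4L^{1-\zeta}$.*

*Proof.* Put $k=K/\kappa$, $\theta=\kappa^{-2g-5}$ and $\delta=\kappa^{g+2}$. Note that $2/\theta\le K^{\epsilon/2}$.

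*Step 1: mixed levels.* Let $\nu_x(\tau)$ count the leaves of color $\tau$ below the node $x$. The color $\tau$ is *mixed* on the edge from $x$ to its child $xa$ if $\nu_{xa}(\tau)\le\theta\nu_x(\tau)$. A leaf is mixed at level $j$ if its color is mixed on the $j$-th edge of its path.

For each color, fewer than $1/\theta$ edges out of any node are not mixed. Choosing first the color and then the set of mixed levels, we see that the number of leaves with fewer than $\epsilon J/4$ mixed levels is at most
$$r\,2^JK^{\epsilon J/4}\theta^{-J}\le K^{(1-\epsilon/4)J}.$$

Call a leaf *good* if it is mixed at $\epsilon t/8$ or more levels of $T$. A leaf with at least $\epsilon J/4$ mixed levels fails to be good with probability at most $e^{-\epsilon t/32}$, by the lower-tail Chernoff bound for sampling without replacement [15]. So the expected number of leaves of $Q$ that are not good is at most $2Le^{-\epsilon t/32}$.

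*Step 2: pieces.* Fix $T$ and subsets $S,T'\subseteq T$. A *piece* at a node $x$ is a subtree of kept edges, rooted at $x$ and extending to depth $J$, with three properties:

- Its nodes have exactly $k$ children at the levels in $T'$ and one child at the other levels.
- Its leaves are mixed at all levels of $S$ below $x$.
- Its leaves have strictly increasing colors.

Its *span* is the smallest interval containing these colors.

Suppose that $Q$ has an increasing subsequence of at least $2^{-t}L$ good leaves. At least $4^{-t}L$ of them are mixed at all levels of a common set $S\subseteq T$ with $|S|\ge\epsilon t/8$. Process the levels of $T$ from the bottom up. At level $j$, divide the nodes of depth $j-1$ into those with at least $k$ children containing surviving leaves and those with fewer. Keep the class with more leaves, and put $j$ in $T'$ if it is the first class.

At least $8^{-t}L$ leaves survive. At most $L\kappa^{-z}$ can survive, where $z=|T\setminus T'|$. After pruning, there is therefore a piece at the root for some $S,T'$ with
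$$|S|\ge\epsilon t/8,\qquad\kappa^z\le8^t.\tag{1}$$

*Step 3: the probability of a piece.* Fix $T,S,T'$ and put
$$\beta_j=\begin{cases}1&j\notin T,\\ K&j\in T\setminus T',\\ \kappa&j\in T'\setminus S,\\ \kappa^{-g}&j\in T'\cap S,\end{cases}\qquad\omega_J=1,\quad\omega_{j-1}=\omega_j\beta_j/K .$$

We claim the following for every node $x$ of depth $j$ and every set $A$ of colors. There is a random measure $F$ on $[r]$, determined by the choices in the subtree of $x$, such that

- $F(P)\ge1$ for the span $P$ of every piece at $x$ with colors in $A$;
- $\mathbb EF(\tau)\le\omega_j\nu_x(\tau)\mathbf 1[\tau\in A]$ for every $\tau$.

At a leaf, take a unit mass on its color if that color is in $A$, and zero otherwise. Now let $x$ have depth $j-1$, and let $F_a$ be the measure for the child $xa$ and the set $A$. If $j\notin T$, use $F_a$ for the kept child. If $j\in T\setminus T'$, use $\sum_aF_a$. If $j\in T'\setminus S$, use $\frac1k\sum_aF_a$. Both properties are immediate in these cases.

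If $j\in T'\cap S$, instead take $F_a$ for the set of colors in $A$ that are mixed on the edge to $xa$. Put $\lambda(\tau)=\omega_j\nu_x(\tau)\mathbf 1[\tau\in A]$. The measures $F_a$ are independent, and
$$\sum_a\mathbb EF_a\le\lambda,\qquad\mathbb EF_a\le\theta\lambda .$$
Let $P^+(\tau)=\{\tau'\ge\tau:\lambda([\tau,\tau'])\le\delta\}$, which has $\lambda$-mass at most $\delta$. Define
$$F(\tau)=\frac4k\Big(\frac2\delta\lambda(\tau)+\sum_aF_a(\tau)\sum_{a<a'\le a+2\kappa}F_{a'}(P^+(\tau))\Big).\tag{2}$$
By independence,
$$\mathbb EF\le\frac4k\Big(\frac2\delta+2\kappa\theta\delta\Big)\lambda=\frac{16}{K}\kappa^{-g-1}\lambda\le\frac{\kappa^{-g}}K\lambda,$$
which is the second property.

For the first property, consider a piece with span $P$. It consists of pieces in children $a_1<\dots<a_k$, with disjoint spans $P_1<\dots<P_k$. Fewer than $k/2$ indices $y$ have $a_{y+1}-a_y>2\kappa$, so at least $k/4$ have $a_{y+1}-a_y\le2\kappa$. For each of the latter, consider the smallest interval containing $P_y\cup P_{y+1}$.

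If this interval has $\lambda$-mass above $\delta$, charge $y$ to the first term in the parentheses of (2). Each color lies in at most two such intervals, so the sum of that term over $P$ is at least the number of indices charged to it.

Otherwise $P_{y+1}\subseteq P^+(\tau)$ for all $\tau\in P_y$. The summand with $(a,a')=(a_y,a_{y+1})$ then contributes at least $F_{a_y}(P_y)F_{a_{y+1}}(P_{y+1})\ge1$. Hence $F(P)\ge1$, and the claim follows.

*Step 4: conclusion.* Apply the claim at the root with $A=[r]$. Under (1), a piece exists with probability at most
$$\mathbb EF([r])\le\prod_j\beta_j\le K^z\kappa^{t}\kappa^{-g(|S|-z)}\le\kappa^{(g+h)z-t}\le8^{-t}.$$
There are at most $4^t$ pairs $(S,T')$, so the subsequence in Step 2 exists with probability at most $2^{-t}$. Altogether,
$$\mathbb E[\mathrm{lis}_\rho(Q)]\le L\big(2e^{-\epsilon t/32}+2\cdot2^{-t}\big)\le4L^{1-\zeta}.\qquad\square$$

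### 4.2 Bundles of Chains

From now on $J$ is large, $r\le K^{(1-\epsilon)J}$, and $t$ is the largest integer with $L^9\le J$. Put
$$\gamma=\lfloor(L^\zeta/10)^{1/15}\rfloor,\quad\Delta=L^4,\quad X=[K]^J\times[L^3J],\quad N=\gamma\Delta|X|.$$

The elements of $X$, ordered lexicographically, are the *sites*. The sites with a common first coordinate form a *cloud*. A *chain* is now an increasing $L$-tuple of sites, and a *bundle* is a list of $\gamma$ chains. Chains are counted with multiplicity. For a set $\mathcal Z$ of bundles and $U\subseteq X$, let $\iota(\mathcal Z,U)$ count the pairs $(Q,i)$ in which $Q$ is a chain of a bundle in $\mathcal Z$ and $i\in Q\cap U$.

**Lemma 2.** *There is a family of between $N/2$ and $N$ bundles with the following properties.*

*(a) Every site lies on at most $3\gamma^2L^5$ chains.*

*(b) For every $\rho:X\to[r]$, the sum of $\mathrm{lis}_\rho(Q)$ over all chains is at most $\gamma^{-14}LN$.*

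*(c) If $|U|\le\gamma^{-5}|X|$, then $\iota(\mathcal Z,U)\le L|\mathcal Z|+LN|U|/|X|$ for every $\mathcal Z$.*

*Proof.* Draw a chain by taking the random chain of Lemma 1 and an independent uniform site in the cloud of each of its leaves. Draw $\gamma N$ chains independently and group them into $N$ bundles.

(b) Lemma 1 applies to every $\rho:X\to[r]$, because we may choose the site in each cloud first. There are too many colorings for a union bound, so we compress them.

Sort each cloud by color and cut it into $L^3$ groups of $J$ sites. The *summary* of $\rho$ records the group of every site and the lowest and highest colors, $\mathrm{lo}$ and $\mathrm{hi}$, of every group. Since $r\le K^J$, the number of summaries is at most
$$L^{3|X|}r^{2L^3K^J}\le L^{5|X|}.$$

For $Q=(i_1,\dots,i_L)$, let $\mathrm{lis}^+(Q)$ be the largest size of a set of positions in which every $a<a'$ satisfies $\mathrm{lo}(i_a)<\mathrm{hi}(i_{a'})$. This depends only on the summary and is at least $\mathrm{lis}_\rho(Q)$. The two are equal unless some $a<a'$ has
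$$\mathrm{lo}(i_a)<\mathrm{hi}(i_{a'})\quad\text{and}\quad\mathrm{hi}(i_a)\ge\mathrm{lo}(i_{a'}).\tag{3}$$

Fix two clouds. If group indices $(x,y)$ and $(x',y')$ both satisfied (3), with $x<x'$ and $y>y'$, we would have
$$\mathrm{hi}_x\le\mathrm{lo}_{x'}<\mathrm{hi}_{y'}\le\mathrm{lo}_y\le\mathrm{hi}_x .$$
So the pairs satisfying (3) have distinct sums $x+y$, and there are at most $2L^3$ of them among the $L^6$ pairs. Thus (3) occurs in $Q$ with probability at most $1/L$, and $\mathbb E[\mathrm{lis}^+(Q)]\le5L^{1-\zeta}$.

The sum of $\mathrm{lis}^+$ over our chains exceeds $10L^{1-\zeta}\gamma N$ with probability at most $\exp(-5L^{-\zeta}\gamma N/3)\le e^{-L^3|X|}$. A union bound over summaries, together with $10\gamma^{15}\le L^\zeta$, gives (b) with probability $1-o(1)$.

(c) Fix a nonempty $U$ of density $\alpha=|U|/|X|\le\gamma^{-5}$. For a bundle, let $y_1,\dots,y_\gamma$ be the fractions of its chains' sites that lie in $U$, and let $Y$ be their average. The $y_q$ are independent with mean $\alpha$, and
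$$Y(Y-1/\gamma)\le\gamma^{-2}\sum_{q\ne q'}y_qy_{q'}.$$
Hence $\mathbb E(Y-1/\gamma)_+\le\gamma\alpha^2$. The sum of $(Y-1/\gamma)_+$ over all bundles reaches $N\alpha/\gamma=\Delta|U|$ with probability at most
$$(e\gamma^2\alpha)^{\Delta|U|}\le\alpha^{2|U|}.$$
There are at most $(e/\alpha)^{|U|}$ sets of this size, so the total failure probability is at most $\sum_{u\ge1}(e\gamma^{-5})^u=o(1)$. When there is no failure, $\iota(\mathcal Z,U)\le\gamma L(|\mathcal Z|/\gamma+N\alpha/\gamma)$, which is (c).

(a) The number of chains through a site is binomial with mean $M=\gamma^2L^5$. Delete every bundle that contains a site lying on more than $3M$ chains. A given bundle is deleted with probability at most $\gamma Le^{-M/3}$, so with probability $1-o(1)$ at least half remain. Deletion preserves (b) and (c). □

### 4.3 The Network

A *word* is an element of $[\Delta]^\gamma$. A *cell* $\chi$ at a site $i$ specifies a *$Q$-history* for every chain $Q$ through $i$. If $i$ is at position $a$ of $Q$, this history is a sequence of $a-1$ words.

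A *record* for $Q=(i_1,\dots,i_L)$ is a sequence $(\chi_1,\sigma_1),\dots,(\chi_L,\sigma_L)$. Each $\sigma_a$ is a word, and $\chi_a$ is a cell at $i_a$ whose $Q$-history is $(\sigma_1,\dots,\sigma_{a-1})$.

There is one discount rate, and the budget allows $2N$ offers. The users are of three kinds.

- Every cell $\chi$ has *candidates* $(\chi,\ell,y)$ for $\ell\in[\gamma]$ and $y\in[\Delta]$. Each accepts with probability $1/\Delta$. For a word $\sigma$, write $V(\chi,\sigma)=\{(\chi,\ell,\sigma_\ell):\ell\in[\gamma]\}$.
- Every candidate $v$ has a *mate* $(Q,v)$ for each chain $Q$ through its site. Mates never accept. A candidate has benefit 1 with each of its mates, and all other benefits are zero.
- Every bundle has a *hub* for each way of choosing one record for each of its chains. Hubs always accept. For each such chain $Q$ and each pair $(\chi_a,\sigma_a)$ in its record, the hub has edges of probability 1 to the mates $(Q,v)$ with $v\in V(\chi_a,\sigma_a)$.

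By Lemma 2(a), a site has at most $\Delta^{3\gamma^3L^6}$ cells. A hub is determined by its bundle and by $\gamma L$ cells and words. Since $\gamma^{15}\le L$, the number of users is at most
$$|X|\exp\big(O(\gamma^4L^7\ln L)\big)\le K^JJ\exp(J^{8/9}).\tag{4}$$

### 4.4 Proof of Theorem 2

Put $\Phi=\gamma^2LN$.

*The adaptive policy.* Visit the sites in order and choose a word at each. At site $i$, take the cell whose histories consist of the words already chosen along its chains, and approach all its $\gamma\Delta$ candidates. For each $\ell$, let $\sigma_\ell$ index an accepting candidate if there is one, and be arbitrary otherwise. Finally, seed the hub of each bundle that corresponds to the resulting records. This uses at most $2N$ offers, so
$$\mathrm{OPT}_\infty\ge(1-1/e)\Phi/2 .$$

*Policies with $r$ rounds.* Fix such a policy, which we may take to be deterministic. Let $\pi_i$ and $s_i$ count the candidates at site $i$ that are approached and that accept, respectively. Define the *load*
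$$\lambda_i=\frac{\pi_i}{\gamma\Delta}+\frac{s_i}\gamma .$$

The sum of the $s_i$ is stochastically dominated by a binomial variable with mean $2\gamma|X|$. So $\sum_i\lambda_i\le6|X|$ except with probability at most $1/\gamma$. A hub activates $\gamma^2L$ mates, so the benefit never exceeds $2\Phi$. The exceptional event therefore contributes at most $2\Phi/\gamma$, and we bound the benefit outside it.

Call a site *heavy* if $\lambda_i>\gamma^6$ and *light* otherwise. There are at most $\gamma^{-5}|X|$ heavy sites. Attribute the benefit between a candidate $v$ at site $i$ and its mate $(Q,v)$ to the pair $(Q,i)$.

*Heavy sites.* Let $h_Z$ be the number of seeded hubs of the bundle $Z$. For $Q$ in $Z$, the benefit at $(Q,i)$ is at most $\gamma\min(h_Z,\lambda_i)$. By Lemma 2(c), heavy sites contribute at most
$$\gamma\int_0^\infty\iota\big(\{Z:h_Z>z\},\{i\text{ heavy}:\lambda_i>z\}\big)\,dz\le\gamma\Big(L\sum_Zh_Z+\frac{LN}{|X|}\sum_i\lambda_i\Big)\le\frac{8\Phi}\gamma .$$

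*Light sites on rising chains.* A light site has at most $\gamma^7$ acceptances. So there are colorings $\rho_1,\dots,\rho_{\gamma^7}:X\to[r]$ such that every round with an acceptance at a light site $i$ is one of the values $\rho_y(i)$.

Call $Q$ *rising* if $\sum_y\mathrm{lis}_{\rho_y}(Q)>L/\gamma$. Lemma 2(b) holds for all colorings, so at most $\gamma^{-6}N$ chains are rising. Each earns at most $\gamma^7L$ at light sites, for a total of at most $\Phi/\gamma$.

*Light sites on lucky chains.* A cell is *opened* in the first round in which one of its candidates is approached. Rank the opened cells at each site by opening round, breaking ties in a fixed order.

Call $Q$ *lucky* if there are positions $a<a'$ and cells $\chi$ at $i_a$ and $\chi'$ at $i_{a'}$, both of rank at most $\gamma^7\Delta$, with the following property. If $\sigma$ is the $a$-th word in the $Q$-history of $\chi'$, then three members of $V(\chi,\sigma)$ accept and are first approached no earlier than the round in which $\chi'$ is opened.

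Fix the positions and the two ranks, and consider the later of the two opening rounds. Both cells are determined before the answers of that round arrive. The three candidates must be unapproached at its start, so their answers are independent of the past. The probability is thus at most $\gamma^3\Delta^{-3}$. Summing over positions and ranks, $Q$ is lucky with probability at most
$$L^2(\gamma^7\Delta)^2\gamma^3\Delta^{-3}\le\gamma^{-7}.$$
So light sites on lucky chains contribute at most $\Phi/\gamma$ in expectation.

*Light sites on the other chains.* Let $Q$ be neither rising nor lucky, and fix a record for $Q$. Call position $a$ *strong* if $i_a$ is light and at least three members of $V(\chi_a,\sigma_a)$ accepted. For a strong position, let $t_a$ be the first round with an acceptance in $\chi_a$.

Let $a<a'$ be strong. Both cells have rank at most $\gamma^7\Delta$, because their sites are light. Also $\sigma_a$ is the $a$-th word in the $Q$-history of $\chi_{a'}$. Since $Q$ is not lucky, some member of $V(\chi_a,\sigma_a)$ accepted before $\chi_{a'}$ was opened. Hence $t_a<t_{a'}$.

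Each $t_a$ equals some $\rho_y(i_a)$, so the strong positions split into increasing subsequences for the colorings $\rho_y$. Since $Q$ is not rising, there are at most $L/\gamma$ strong positions. The record therefore earns at most $\gamma\cdot L/\gamma+2L=3L$ at light sites. The seeded hubs have at most $2\gamma N$ records, which earn at most $6\Phi/\gamma$ in this way.

Adding the five bounds gives $\mathrm{OPT}_r\le18\Phi/\gamma$. Clearly $\mathrm{OPT}_r>0$, so $\mathrm{OPT}_\infty/\mathrm{OPT}_r\ge\gamma/60$.

Given $n$, take the largest $J$ for which the right side of (4) is at most $n$. Then $K^J=n^{1-o(1)}$, so every $r\le n^{1-2\epsilon}$ is allowed when $n$ is large. Moreover $J=\Theta(\log n)$ and $L>J^{1/9}/K$. Thus $\gamma/60\ge(\log n)^\eta$ for any fixed $\eta<\zeta/135$ and large $n$. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. □

## 5 Decomposition

We turn to the upper bounds. We first replace the discounts by independent items. We then separate the two users who trigger each benefit, so that they can be approached in different rounds.

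Group the rates into the classes $(d_m2^{-j-1},d_m2^{-j}]$ for $j\ge0$. Keep the largest rate of each nonempty class, and call the kept rates $\hat d_1<\hat d_2<\cdots$. An *item* $w=(v,i)$ has cost $c_w=\hat d_i$ and is *active*, independently of other items, with probability
$$q_w=\frac{p_v(\hat d_i)-p_v(\hat d_{i-1})}{1-p_v(\hat d_{i-1})}.$$
Here $p_v(\hat d_0)=0$ and $0/0=0$.

We couple items with thresholds so that $v$ accepts $\hat d_i$ exactly when some $(v,i')$ with $i'\le i$ is active. Costs extend additively to sets and linearly to vectors. All items together cost at most $2nd_m\le nH$.

A *probing policy* is a decision tree that inspects distinct items and has total cost at most $4H$ on every path. It earns the benefit of the users owning the active items it finds. Let $\mathrm{PRB}$ be the best value of such a policy.

**Lemma 3.** $\mathrm{OPT}_\infty\le\mathrm{PRB}$.

*Proof.* Simulate a discount policy. When it offers $v$ a rate $d$ in the class of $\hat d_i$, inspect all remaining items $(v,i')$ with $i'\le i$. If no such item is active, $v$ rejects. Otherwise let $i^*$ be the first active index. Draw the threshold of $v$, once and for all, uniformly from $(p_v(\hat d_{i^*-1}),p_v(\hat d_{i^*})]$, and answer accordingly.

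The answers have the correct law, and every accepting user owns an inspected active item. The items inspected for $v$ cost less than four times its highest offer. □

For a live-edge graph $\phi$ [1], let $R_u$ be the set of items whose users reach $u$ in $\phi$. A *term* is a triple $\alpha=(\phi,u,v)$ with $u\ne v$, and its weight is $\mu_\alpha=\Pr(\phi)\,b(u,v)$.

A pair $(A,A')$ of item sets *serves* $\alpha$ if $A$ contains an item of $R_u$, and either that item lies in $R_v$ or $A'$ meets $R_v$. Let $\Psi(A,A')$ be the total weight served. It is monotone and subadditive in each argument.

Write $\mathrm{act}(P)$ for a fresh sample of the active items of $P$, and define
$$\Psi^*(A)=\max_{c(T)\le H/2}\mathbb E\,\Psi(A,\mathrm{act}(T)).$$
This function is also monotone and subadditive.

Fix an optimal probing policy. At step $t$ it inspects $w_t$ and sees the bit $\xi_t$. Let $\xi'_t$ be a fresh bit for $w_t$, which the policy does not see. The next inequality is standard; compare [6, Lemma 3.3].

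**Lemma 4.** *If each $Y_t\ge0$ is determined by $\xi_1,\dots,\xi_{t-1}$, then $\mathbb E\max_t\xi_tY_t\le2\,\mathbb E\max_t\xi'_tY_t$.*

*Proof.* Fix $y\ge0$, and consider the first step with $Y_t>y$ and $\max(\xi_t,\xi'_t)=1$. If this step exists, symmetry gives $\xi_t'=1$ with probability at least $1/2$. Hence $\Pr(\max\xi_tY_t>y)\le2\Pr(\max\xi'_tY_t>y)$. Integrate over $y$. □

**Lemma 5.** *There is a set $P_1$ of cost at most $H/2$ with*
$$\mathrm{PRB}\le O(\log n)\cdot\mathbb E\,\Psi^*(\mathrm{act}(P_1)).$$
*There are also sets $P_1',P_2'$, each of cost at most $H/2$, with*
$$\mathrm{PRB}\le O(n)\cdot\mathbb E\,\Psi(\mathrm{act}(P'_1),\mathrm{act}(P'_2)).$$

*Proof.* Let $x_t(w)$ be the conditional probability, after step $t$, that $w$ is inspected at some time during the run. This is a martingale with $c(x_t)\le4H$. Let $x_t^+$ be its value on the branch $\xi_t=1$, which is known before step $t$. Define, coordinatewise,
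$$\bar x_t=\max(1/n,x_0,\dots,x_t),\qquad z_t=(x_t^+-\bar x_{t-1})_+ .$$

Doob's maximal inequality gives $\Pr(\max_tx_t(w)>y)\le x_0(w)/y$. Integrating from $1/n$ to $1$, the final vector $\bar x$ satisfies
$$\mathbb E\,c(\bar x)\le\Lambda:=H(1+4\ln n).$$
When $\xi_t=1$, we have $z_t=\bar x_t-\bar x_{t-1}$. So also $\mathbb E\sum_tq_{w_t}c(z_t)\le\Lambda$.

Call step $t$ *early* if
$$c(\bar x_{t-1})+\sum_{s\le t}q_{w_s}c(z_s)\le4\Lambda .\tag{5}$$
This is known before step $t$, and the early steps form an initial segment. By Markov's inequality, all steps are early with probability at least $1/2$. The remainder of a run is itself a probing policy on uninspected items. So the active items found after the early steps have, on their own, expected benefit at most $\mathrm{PRB}/2$.

For a term $\alpha=(\phi,u,v)$, put $Y_{\alpha,t}=0$ unless $t$ is early and $w_t\in R_u$. In that case put
$$Y_{\alpha,t}=\begin{cases}1&w_t\in R_v,\\ \min\big(1,\sum_{w\in R_v}q_wx_t^+(w)\big)&\text{otherwise.}\end{cases}$$
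Given the history through step $t$ and $\xi_t=1$, this bounds the probability of finding an active item of $R_v$ at step $t$ or later.

For each activated pair, consider the first step that finds an active item reaching either member, and name that member $u$. Pairs for which this step is not early contribute at most $\mathrm{PRB}/2$. Therefore, by Lemma 4,
$$\frac{\mathrm{PRB}}2\le\sum_\alpha\mu_\alpha\,\mathbb E\max_t\xi_tY_{\alpha,t}\le2\sum_\alpha\mu_\alpha\,\mathbb E\max_t\xi'_tY_{\alpha,t}.\tag{6}$$

Let $P$ be the set inspected in the run, and let $A=\{w_t:\xi'_t=1\}$. Given $P$, the set $A$ is distributed as $\mathrm{act}(P)$. Let $y$ be the coordinatewise maximum of $x_t^+$ over the early steps with $\xi'_t=1$, or zero if there are none. Form $T$ by including each item $w$ independently with probability $y(w)$. Call the outcome *cheap* if $c(y)\le16\Lambda$.

Fix $\alpha$ and the run. Rank the steps by decreasing $Y_{\alpha,t}$, and condition on the first step $t^*$ in this ranking with $\xi'_{t^*}=1$. Suppose $Y_{\alpha,t^*}>0$. The conditioning only sets some of the other fresh bits to zero. If $\tau$ is the last early step, then
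$$y\le\bar x_{\tau-1}+\sum_{t\le\tau}\xi'_tz_t .$$
By (5), the conditional mean of $c(y)$ is at most $4\Lambda+4H\le8\Lambda$. So the outcome is cheap with conditional probability at least $1/2$.

Since $y\ge x^+_{t^*}$, the pair $(A,\mathrm{act}(T))$ then serves $\alpha$ with probability at least $1-e^{-Y_{\alpha,t^*}}\ge Y_{\alpha,t^*}/2$. Together with (6), this gives
$$\mathbb E\big[\mathbf 1_{\rm cheap}\,\Psi(A,\mathrm{act}(T))\big]\ge\mathrm{PRB}/16.\tag{7}$$

Every item costs at most $H/2$. First-fit packing therefore splits any set $T$ into at most $4c(T)/H+1$ parts of cost at most $H/2$. By subadditivity, the left side of (7) is at most $(64\Lambda/H+1)\,\mathbb E\Psi^*(A)$. Fixing the best $P$ and the best of its at most 17 parts gives $P_1$.

For the second claim, replace $T$ in (7) by the set of all items, which splits into at most $4n+1$ parts. Choose the best $P$ and the best part of each set. □

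## 6 Algorithm

### 6.1 Procedure

The procedure uses the set $P_1$ of Lemma 5. It approaches each user at most once.

**Algorithm 1** Two-Round Procedure

1. Color each user red or blue, independently and uniformly.
2. *Round 1.* Offer each red user the rate of its highest item in $P_1$, if it has one.
3. Sample the bits of all items in $P_1$. For a red user, use their conditional law given the answer. For a blue user, use their original law. Let $A$ be the set of items sampled active.
4. Choose a set $T$ of cost at most $H/2$ that attains $\Psi^*(A)$.
5. *Round 2.* Offer each blue user the rate of its highest item in $T$, if it has one.

### 6.2 Analysis

**Theorem 3.** *If $H\ge2d_m$, then $\mathrm{OPT}_\infty\le O(\log n)\,\mathrm{OPT}_2$ and $\mathrm{OPT}_\infty\le O(n)\,\mathrm{OPT}_1$.*

*Proof.* Each round of Algorithm 1 spends at most $H/2$. Define $A'\subseteq T$ using the true item bits for blue users and fresh bits for red users.

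For every coloring, $A$ is distributed as $\mathrm{act}(P_1)$, and given $A$, the set $A'$ is distributed as $\mathrm{act}(T)$. So $(A,A')$ is independent of the coloring. Red owners of items in $A$ and blue owners of items in $A'$ have accepted their offers.

A served term is witnessed either by one item of $A$, or by an item of $A$ and an item of $A'$ that have different owners. With probability at least $1/4$, the owner of the item in $A$ is red and the owner of the item in $A'$, if there is one, is blue. Both members of the pair are then activated.

Each unordered pair corresponds to two terms for each $\phi$. So the value of the procedure is at least $\frac18\mathbb E\,\Psi^*(\mathrm{act}(P_1))$, and Lemmas 3 and 5 give the first bound.

For the second bound, use the fixed sets $P'_1$ and $P'_2$ in place of $P_1$ and $T$. The same argument applies. No offer now depends on an answer, so all offers can be made in one round. □

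Theorems 1, 2 and 3 together give the bounds on $\Gamma_r(n)$ stated in the introduction.

## 7 Conclusion

We studied how the benefit from pairs of activated users depends on the number of rounds in which discounts are issued. When the budget covers two discounts of the highest rate, the worst-case loss is linear for one round and $O(\log n)$ for two. For every fixed $\epsilon>0$, it remains polylogarithmic up to $n^{1-\epsilon}$ rounds.

Some quantitative questions remain. The bounds for two rounds differ by a factor $\log\log n$, and the exponent $\eta$ obtained in Theorem 2 is very small. Algorithm 1 is not claimed to run in polynomial time. Finally, Theorem 2 uses one step of diffusion, and we do not know whether polylogarithmically many rounds give a constant factor on networks without edges.
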